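# A Short Proof that the Mean Classifier Generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of van Rooyen and Menon [9] bounds the gap between the true and sample linear risks of the kernel mean classifier by

$$2\sqrt{\frac{1+\log(1/\delta)}{N}}.$$

Their proof is PAC-Bayesian. The usual shorter route rests on McDiarmid's inequality [5] and a separate second moment calculation [8]. We prove the theorem from first principles, by running Hoeffding's argument for real variables [2] directly on the feature vectors. Following Pinelis [6] we track the hyperbolic cosine of a norm, but we leave the increments uncentred. The proof consists of a chain of three elementary inequalities, applied once per example, and Markov's inequality. It also improves the bound to $\sqrt{2\log(2/\delta)/N}$.

## 1 Basic Notation

Throughout, $\mathcal H$ is a real Hilbert space of any dimension. For $u\in\mathcal H$ write $\hat u=u/\|u\|$, with $\hat 0=0$. Instances lie in a set $X$ and labels in $Y=\{-1,1\}$. As in [9], feature maps $\phi:X\to\mathcal H$ satisfy $\|\phi(x)\|\le1$. They are taken to be strongly measurable, so that their means exist. A *random sign* is a random variable with values in $\{-1,1\}$, not necessarily fair. We fix $\delta\in(0,1)$.

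## 2 The Mean Classifier

Let $P$ be a distribution on $X\times Y$, and let $S=((x_i,y_i))_{i=1}^N\sim P^N$. Their mean vectors are

$$\omega_P=\mathbb E_{(x,y)\sim P}\,y\phi(x)\qquad\text{and}\qquad\omega_S=\frac1N\sum_{i=1}^N y_i\phi(x_i).$$

A weight vector $\omega$ gives the instance $x$ the score $\langle\omega,\phi(x)\rangle$, and the *mean classifier* uses $\omega=\hat\omega_S$. Averaging the linear loss $1-y\langle\omega,\phi(x)\rangle$ over $P$ and over $S$ gives the risks

$$\mathcal R_{\rm linear}(P,\omega)=1-\langle\omega,\omega_P\rangle\qquad\text{and}\qquad\mathcal R_{\rm linear}(S,\omega)=1-\langle\omega,\omega_S\rangle.$$

Hence, whenever $\|\omega\|\le1$,

$$\mathcal R_{\rm linear}(P,\omega)-\mathcal R_{\rm linear}(S,\omega)=\langle\omega,\omega_S-\omega_P\rangle\le\|\omega_S-\omega_P\|.\tag{1}$$

## 3 Why Does the Mean Generalize?

By (1), a single distance controls every classifier in the unit ball, including those chosen after seeing the sample.

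**Theorem 1** (Generalization of the Mean Classifier). *Fix a distribution $P$ and a feature map $\phi$. With probability at least $1-\delta$ over $S\sim P^N$, every $\omega$ with $\|\omega\|\le1$ satisfies*

$$\mathcal R_{\rm linear}(P,\omega)\le\mathcal R_{\rm linear}(S,\omega)+\sqrt{\frac{2\log(2/\delta)}{N}}.\tag{2}$$

*In particular, on the same event,*

$$\mathcal R_{\rm linear}(P,\hat\omega_S)\le\mathcal R_{\rm linear}(S,\hat\omega_S)+2\sqrt{\frac{1+\log(1/\delta)}{N}}.\tag{3}$$

Inequality (3) is theorem 3 of [9], with the same hypotheses and constants. We prove it by replacing the vectors $y_i\phi(x_i)$ by their mean, one at a time. The next lemma bounds the effect of one replacement.

**Lemma 1** (Replacing a Vector by its Mean). *Let $z$ be a random vector in $\mathcal H$ with $\|z\|\le1$. For all $u\in\mathcal H$ and $\lambda>0$,*

$$\mathbb E\cosh(\lambda\|u+z\|)\le e^{\lambda^2/2}\cosh(\lambda\|u+\mathbb Ez\|).$$

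The idea is to round $z$ at random to $\pm\hat u$, which leaves a question about one biased coin. Both proofs are given in full in sections 6.1 and 6.2. Apart from one-variable calculus, they use only the inequalities of Cauchy-Schwarz, Jensen and Markov.

### 3.1 Extension to Several Feature Maps

The bound also allows the feature map to be selected from the data.

**Theorem 2** (Generalization with Several Feature Maps). *Fix $P$ and feature maps $\phi_j:X\to\mathcal H_j$, $1\le j\le k$. With probability at least $1-\delta$ over $S\sim P^N$, for every $j$ and every $\omega$ in the unit ball of $\mathcal H_j$,*

$$\mathcal R_{\rm linear}(P,\omega)-\mathcal R_{\rm linear}(S,\omega)\le\sqrt{\frac{2\log(2k/\delta)}{N}}\le2\sqrt{\frac{1+\log k+\log(1/\delta)}{N}}.$$

To prove this, apply theorem 1 to each $\phi_j$ with $\delta/k$ in place of $\delta$, and add the failure probabilities. Choosing the feature map whose sample mean has the largest norm gives theorem 4 of [9].

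### 3.2 Relation to Coin Tossing

Take $\mathcal H=\mathbb R$, $\phi\equiv1$ and fair labels. The two risks of $\hat\omega_S$ then differ by $|\frac1N\sum_i y_i|$. Any proof of (3) must therefore establish a Hoeffding-type tail bound for fair coins.

The same example shows that (2) has the best leading constant. By the central limit theorem, $\sqrt N$ times the gap converges in distribution to the modulus of a standard normal variable. The $(1-\delta)$-quantile of this limit is asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$. So no bound $c\sqrt{\log(2/\delta)/N}$ with $c<\sqrt2$ holds for all $N$ and $\delta$.

## 4 Comparisons with Previous Proofs

We compare complete arguments, counting the proof of any concentration theorem that an argument quotes. In view of (1), that theorem holds the difficulty.

### 4.1 Relation to PAC-Bayes

The proof in [9] starts from Zhang's PAC-Bayes theorem [11]. It puts Gaussian priors and posteriors with identity covariance on $\mathcal H$, which needs extra interpretation in infinite dimensions. It then computes a KL divergence and a Gaussian moment generating function, compares annealed and ordinary risk by Hoeffding's lemma, and optimizes a parameter $\beta$.

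We do not use or reprove the intermediate, prior-dependent bounds of [9]. For $\delta\le\frac12$, however, the last term of (2) is at most $\log(1/\delta)/(\beta N)+\beta$ for every $\beta>0$. In that range, the high probability part of their theorem 8 holds with its prior term deleted.

### 4.2 Relation to Bounded Differences

The simplest earlier route we know applies McDiarmid's inequality [5] to $\Delta=\|\omega_S-\omega_P\|$. A later version [10] of [9] adopts it, citing [1], and obtains the bound $(2+\sqrt{2\log(1/\delta)})/\sqrt N$. Proposition A.1 of [8] lowers the first 2 to 1, which is enough for (3). Written out, this route has six steps.

1. Prove Hoeffding's lemma for a bounded real variable, by reducing to two values and estimating that case.
2. Check that changing one example moves $\Delta$ by at most $2/N$.
3. Decompose $\Delta-\mathbb E\Delta$ into the increments of its Doob martingale. Use step 2 and independence to confine each increment to an interval of length $2/N$ determined by the earlier examples.
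4. Apply step 1 once per example, and then Markov's inequality.
5. Bound $\mathbb E\Delta\le(\mathbb E\Delta^2)^{1/2}\le N^{-1/2}$, by expanding the square and cancelling the cross terms.
6. Add the estimates from steps 4 and 5, and merge them under one square root.

Our proof keeps steps 1 and 4 only. Lemma 1 is step 1 with two extra lines: an expansion of $\|u+z\|^2$ and a use of Cauchy-Schwarz. It needs no Doob martingale, no bounded differences condition and no estimate of $\mathbb E\Delta$.

### 4.3 Relation to Vector Martingale Inequalities

Dimension-free inequalities for martingales in Hilbert space appear in [4, 6]. We take the function $\cosh(\lambda\|\cdot\|)$ from Pinelis [6]; see also Pinelis and Sakhanenko [7]. The closest precedent for lemma 1 is lemma 6 of Juškevičius and Šileikis [3], which compares a mean zero vector with a fair sign. Its proof contains the pointwise inequality (5) below for a wider class of functions, obtained by passing to a boundary circle and differentiating. Our estimate for a biased sign is the two-point case of Hoeffding's lemma [2], with its standard proof.

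The Hoeffding-type bounds in [3] and in theorem 3.5 of [6] depend on the norms of the *centred* increments. Here $\|y\phi(x)-\omega_P\|$ can be close to 2. Theorem 3.5 of [6] then gives $\sqrt{8\log(2/\delta)/N}$, which is too weak for (3) at every $\delta$. The variance-sensitive theorem 3.1 of [6] does lead to (3), but by a longer argument. That argument needs a second derivative bound for $\cosh\|\cdot\|$, a Taylor expansion with integral remainder, a variance bound and a further scalar estimate.

We make two changes to this method. We obtain (5) at once from Jensen's inequality in the *squared* norm. We also round the *uncentred* vector to a biased sign, absorbing the centring into the shift $u$, so that the factor of two never arises. We have not seen lemma 1 stated elsewhere for vectors of nonzero mean.

## 5 Concluding Remarks

The generalization bounds of [9], for one feature map and for several, follow from an argument only two lines longer than Hoeffding's for real variables. The only geometry required is the expansion of a squared norm and Cauchy-Schwarz. The resulting tail bound for $\|\omega_S-\omega_P\|$ is, in every dimension, exactly Hoeffding's two-sided bound for variables in $[-1,1]$.

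## 6 Additional Material

### 6.1 Proof of Lemma 1

*Proof.* Put $r=\|u\|$. Since $|\langle\hat u,z\rangle|\le1$, we can draw a random sign $\sigma$ with $\mathbb E[\sigma\mid z]=\langle\hat u,z\rangle$. Let $m=\mathbb E\sigma=\langle\hat u,\mathbb Ez\rangle$. We show that

$$\mathbb E\cosh(\lambda\|u+z\|)\;\le\;\mathbb E\cosh(\lambda(r+\sigma))\;\le\;e^{\lambda^2/2}\cosh(\lambda(r+m))\;\le\;e^{\lambda^2/2}\cosh(\lambda\|u+\mathbb Ez\|).\tag{4}$$

For the first inequality, note that

$$\|u+z\|^2\le r^2+2r\langle\hat u,z\rangle+1=\mathbb E[(r+\sigma)^2\mid z].$$

The function $s\mapsto\cosh(\lambda\sqrt s)=\sum_{j\ge0}\lambda^{2j}s^j/(2j)!$ is increasing and convex on $[0,\infty)$, because its coefficients are nonnegative. Jensen's inequality therefore gives

$$\cosh(\lambda\|u+z\|)\le\mathbb E[\cosh(\lambda(r+\sigma))\mid z],\tag{5}$$

and we take expectations.

For the second, let $g(t)=\mathbb Ee^{t\sigma}$. As $\sigma^2=1$ we have $g''=g$, so $(\log g)''=1-(g'/g)^2\le1$. Since $g(0)=1$ and $g'(0)=m$, it follows that $g(t)\le e^{mt+t^2/2}$ for all real $t$. Multiply by $e^{tr}$ and average over $t=\pm\lambda$.

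The third holds because $|r+m|=|\langle\hat u,u+\mathbb Ez\rangle|\le\|u+\mathbb Ez\|$. ∎

### 6.2 Proof of Theorem 1

*Proof.* Let $\lambda=\sqrt{2\log(2/\delta)/N}$, $z_i=y_i\phi(x_i)$ and $v_n=\sum_{i=1}^n(z_i-\omega_P)$. Hold $z_1,\dots,z_{n-1}$ fixed, and apply lemma 1 to the independent vector $z_n$ with $u=v_{n-1}-\omega_P$. Here $u+z_n=v_n$ and $u+\mathbb Ez_n=v_{n-1}$, so averaging over $z_1,\dots,z_{n-1}$ gives

$$\mathbb E\cosh(\lambda\|v_n\|)\le e^{\lambda^2/2}\,\mathbb E\cosh(\lambda\|v_{n-1}\|).$$

Starting from $v_0=0$, we obtain $\mathbb E\cosh(\lambda\|v_N\|)\le e^{N\lambda^2/2}$. As $v_N=N(\omega_S-\omega_P)$, Markov's inequality yields

$$\Pr\big(\|\omega_S-\omega_P\|\ge\lambda\big)\le\frac{e^{N\lambda^2/2}}{\cosh(N\lambda^2)}\le2e^{-N\lambda^2/2}=\delta.$$

Together with (1), this proves (2). For (3), take $\omega=\hat\omega_S$ and use $2\log(2/\delta)\le4(1+\log(1/\delta))$. ∎
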